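# A Short Proof of the Accuracy of Streaming Low-Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the accuracy guarantee of SLA, the streaming low-rank approximation algorithm of Yun, Lelarge and Proutiere. The original analysis follows individual singular vectors through the algorithm. Ours estimates no singular vector: it compares two Gram matrices and then solves a quadratic inequality. The algorithm and the success probability are unchanged. The factor $k^2$ in the error bound becomes $k$, and the sampling rate may be as large as $m^{-1/2}$ instead of $m^{-8/9}$. Like the original proof, ours bounds the error of the rank $k$ estimate before its entries are clipped to $[0,1]$. We show that the published statement for the clipped estimate is false in general, and we give the term needed to correct it.

## 1 Introduction

We consider the task of estimating the best rank $k$ approximation $M^{(k)}$ of a matrix $M\in[0,1]^{m\times n}$ whose columns arrive in random order. The SLA algorithm of [YLP15] reads each entry with probability $\delta$, makes one pass, and uses $O(k(m+n))$ memory. It computes factors $\hat U\in\mathbb R^{m\times k}$ and $\hat V\in\mathbb R^{n\times k}$. Its accuracy is governed by

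$$
\varepsilon=\frac{s_{k+1}^2(M)}{mn}+\frac{\log m}{\sqrt{\delta m}}+\sqrt{\frac{\log m}{\delta n}} .
$$

The main theorem of [YLP15], Theorem 7, bounds the mean-square error by $O(k^2\varepsilon)$ with probability $1-k\delta$, for $\log^4(m)/m\le\delta\le m^{-8/9}$. Our Theorem 7 states that for $\log^4(m)/m\le\delta\le m^{-1/2}$, with probability at least $1-k\delta$,

$$
\frac{\|M-\hat U\hat V^\top\|_2^2}{mn}=O(\varepsilon)
\qquad\text{and}\qquad
\frac{\|M^{(k)}-\hat U\hat V^\top\|_F^2}{mn}=O(k\varepsilon). \tag{1}
$$

The idea is as follows. Let $X=M/\sqrt{mn}$. The first batch of columns determines a matrix $Y$ with $YY^\top\approx XX^\top$. Up to scaling and row weights, the rest of the stream computes $\hat V\approx X^\top Y$. For a unit vector $x$ orthogonal to the columns of $\hat V$, we then have

$$
\|Xx\|^4\le\|X^\top Xx\|^2\approx\|Y^\top Xx\|^2\approx0 .
$$

So little is lost by projecting the rows of $M$ onto the span of $\hat V$. The argument treats large and small singular values alike.

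One correction to the published statement is needed. SLA ends by clipping the entries of $\hat U\hat V^\top$ to $[0,1]$. The theorem in [YLP15] is worded for the clipped matrix, whereas its proof (Appendix A.7 there) bounds the unclipped error, as in (1). The bound survives clipping when $M^{(k)}$ has entries in $[0,1]$. In general it does not, and no algorithm with output in $[0,1]^{m\times n}$ can achieve it. Both facts are established in §3.4.

**Notations.** We write $A_j$ and $A^i$ for column $j$ and row $i$ of a matrix $A$. Its singular values, padded with zeros, are $s_1(A)\ge s_2(A)\ge\cdots$. Its operator and Frobenius norms are $\|A\|_2$ and $\|A\|_F$, and $[A]_0^1$ is its entrywise clipping to $[0,1]$. The relation $x\perp A$ means $A^\top x=0$. A *weight matrix* is a diagonal matrix with diagonal entries in $[\frac12,1]$. The constants implicit in $\lesssim$, $\gtrsim$ and $O(\cdot)$ are absolute. Logarithms are natural, and we set $L=\log m$ and $\eta=L/\sqrt{\delta m}$, so that $\eta\le\varepsilon$.

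## 2 Related Work

The only earlier proof we know of is that of [YLP15]. It selects the singular values above a threshold and shows that their singular vectors remain nearly orthonormal on the first batch. It then bounds their angles to the output of the power method, splits $\hat V$ into five terms, and builds one test vector per singular vector. None of this is needed here. That proof also quotes a matrix Chernoff bound, a row-sampling lemma, two theorems on power iteration and two estimates for Gaussian matrices, all of which we dispense with.

We keep its two remaining general tools. These are the matrix Bernstein inequality [Tro12, GN10] and a norm bound for matrices with independent entries, which we take from [BvH16] rather than [AM07]. Three local devices also come from [YLP15] and are proved again below: the row-by-row use of Bernstein's inequality in Lemma 2, and the use of trimming and of a second moment in Lemma 5. The companion paper [YLP15b] treats a variant of SLA under the assumption $s_k(M)/s_{k+1}(M)\to\infty$, and concludes only that the error is $o(1)$.

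Controlling a low-rank approximation through the error in a Gram matrix is a classical idea, used for column sampling in [DKM06]. That such errors can be bounded without a singular value gap is the theme of [DI19]. Our Theorem 6 applies this point of view to a single noisy, reweighted multiplication by $X^\top$. Repeated noisy multiplications are studied in [HP14].

Lemma 3, on the power method, is a known type of estimate. We prove it because SLA fixes the number of iterations. The proof combines the orthogonality argument of [Lib16] with the Jensen step of [HMT11] and a standard formula for the rows of an inverse matrix.

## 3 Analysis of the Streaming Low-rank Approximation Algorithm

We first recall the algorithm. To *sample* a matrix is to keep each entry independently with probability $\delta$ and set the others to zero. Columns retain their index in $M$, whatever their time of arrival.

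---

**Algorithm 1** SLA [YLP15]

**Input:** $M$, $k$, $\delta$, and $\ell=1/(\delta\log m)$, rounded either way.

1. The first $\ell$ columns to arrive are indexed by a uniformly random set $B$ and form a matrix $N$. Draw two independent samples $A_{(B_1)}$ and $A_{(B_2)}$ of $N$.
2. $Q\leftarrow\mathrm{SPCA}(A_{(B_1)},k)$.
3. Obtain $\bar A$ from $A_{(B_2)}$ by zeroing every row with more than two non-zero entries. Obtain $A'$ from $\bar A$ by zeroing every column with more than $10\delta m$ non-zero entries. Set $W\leftarrow A'Q$ and $\hat I\leftarrow0$.
4. For each column $t$, let $\tilde A_t$ be its sample in $A_{(B_1)}$ if $t\in B$, and a fresh sample of $M_t$ otherwise. Set $\hat V^t\leftarrow\tilde A_t^\top W$ and $\hat I\leftarrow\hat I+\tilde A_t\hat V^t$, and discard $\tilde A_t$.
5. By Gram–Schmidt, find $\hat R$ such that the columns of $\hat V\hat R$ are an orthonormal basis of the span of $\hat V$. Set $\hat U\leftarrow\delta^{-1}\hat I\hat R\hat R^\top$.

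**Output:** $\hat U$ and $\hat V$, representing $\hat M^{(k)}=[\hat U\hat V^\top]_0^1$.

---

**Algorithm 2** SPCA [YLP15]

1. Obtain $C$ from the input by zeroing every row with more than ten non-zero entries.
2. $\Phi\leftarrow C^\top C-\mathrm{diag}(C^\top C)$.
3. Draw an $\ell\times k$ standard Gaussian matrix $\Omega$, and let $q=\lceil5\log\ell\rceil$.

**Output:** the $\ell\times k$ orthonormal factor $Q$ of a QR decomposition of $\Phi^q\Omega$.

---

The algorithm presupposes $1\le k\le\ell\le n$. We assume throughout that $m\ge4$ and $L^4/m\le\delta\le m^{-1/2}$. This range is non-empty only if $L^8\le m$, which forces $L\ge25$. Hence

$$
\delta\le L^{-4},\qquad \frac1{2L}\le\delta\ell\le\frac2L\le\frac12,\qquad 2\le\ell\le m,\qquad \eta\le\frac1L. \tag{2}
$$

Given $B$, the matrix $\tilde A$ with columns $\tilde A_t$ is a sample of $M$. If $P$ denotes the orthogonal projection onto the span of $\hat V$, then

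$$
\hat V=\tilde A^\top W,\qquad \hat U\hat V^\top=\delta^{-1}\tilde AP. \tag{3}
$$

We work with the normalized matrices

$$
X=\frac{M}{\sqrt{mn}},\qquad G=\frac{N}{\sqrt{m\ell}},\qquad \Psi=\frac{\Phi}{\delta^2m\ell},\qquad Y=GQ,\qquad Z=\frac{\hat V}{\delta^2m\sqrt{n\ell}} .
$$

The analysis has three steps, which bound in turn $XX^\top-YY^\top$, $X(I-P)$, and the final error. The proofs are collected in Appendix A.

### 3.1 Step 1: Approximating the Gram matrix from the first batch

The first batch has nearly the same normalized Gram matrix as $M$.

**Lemma 1** *With probability at least $1-m^{-2}$, $\|XX^\top-GG^\top\|_2\lesssim\eta$.*

Next we compare $\Psi$ with $G$. Trimming changes the mean of $\Psi$, an effect that the computation in [YLP15] leaves out. The change is only a reweighting of the rows, and we keep it in that form.

**Lemma 2** *There is a weight matrix $D_1$, depending on $N$, such that with probability at least $1-m^{-2}$, $\|\Psi-G^\top D_1G\|_2\lesssim\eta$.*

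The power method misses no direction in which $\Psi$ is large.

**Lemma 3** *With probability at least $1-2\ell^{-2}$, every unit vector $x\perp Q$ satisfies $\|\Psi x\|\le4s_{k+1}(\Psi)$.*

Together, these lemmas allow us to replace $X$ by the $k$ columns of $Y$.

**Theorem 4** *With probability at least $1-4\ell^{-2}$, $\|XX^\top-YY^\top\|_2\lesssim\varepsilon$.*

### 3.2 Step 2: Bounding $M$ outside the span of $\hat V$

The pass over the columns multiplies $Y$ by $X^\top$, up to row weights and noise.

**Lemma 5** *There is a weight matrix $D$, depending on $N$, such that with probability at least $1-k\delta/2-2m^{-2}$,*

$$
\|\tilde A-\delta M\|_2\lesssim\sqrt{\delta(m+n)}
\qquad\text{and}\qquad
\|Z-X^\top DY\|_2\lesssim\varepsilon. \tag{4}
$$

The argument outlined in the introduction now applies.

**Theorem 6** *If $D$ is a weight matrix, $\|XX^\top-YY^\top\|_2\le\alpha$ and $\|Z-X^\top DY\|_2\le\alpha$, then $\|X(I-P)\|_2^2\le5\alpha$.*

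### 3.3 Step 3: Bounding the error of the estimate

By (3), the difference between $M$ and $\hat U\hat V^\top$ consists of $M(I-P)$ and projected sampling noise. Both are now controlled in operator norm. The Frobenius bound follows because $M^{(k)}-\hat U\hat V^\top$ has rank at most $2k$.

**Theorem 7** *Let $\log^4(m)/m\le\delta\le m^{-1/2}$. With probability at least $1-k\delta$, we have $\|M-\hat U\hat V^\top\|_2^2\lesssim\varepsilon mn$ and*

$$
\frac{\|M^{(k)}-\hat U\hat V^\top\|_F^2}{mn}\lesssim k\left(\frac{s_{k+1}^2(M)}{mn}+\frac{\log m}{\sqrt{\delta m}}+\sqrt{\frac{\log m}{\delta n}}\right).
$$

### 3.4 Clipping the Output

Let $\rho=\|M^{(k)}-[M^{(k)}]_0^1\|_F$ be the distance from $M^{(k)}$ to $[0,1]^{m\times n}$. Every estimate with entries in $[0,1]$ has error at least $\rho$. SLA attains this up to the error in Theorem 7.

**Corollary 8** *On the event of Theorem 7,*

$$
\|M^{(k)}-\hat M^{(k)}\|_F\le\rho+O(\sqrt{k\varepsilon mn}),
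\qquad
\|M-\hat M^{(k)}\|_F\le\|M-M^{(k)}\|_F+O(\sqrt{k\varepsilon mn}).
$$

The first inequality gives Theorem 7 of [YLP15] as worded whenever $\rho^2=O(k^2\varepsilon mn)$, that is, whenever some matrix in $[0,1]^{m\times n}$ satisfies its bound. This includes every $M$ of rank at most $k$. The second inequality gives the additive error bound, equation (2) of [YLP15], for all $M$. The term $\rho$ cannot be omitted.

**Proposition 9** *Let $k=3$ and let $m=n$ be large. There is $M\in[0,1]^{n\times n}$ such that $\varepsilon\lesssim1/\log n$ for every admissible $\delta$, while $\rho^2/n^2\gtrsim(\log n)^{-5/6}$.*

## 4 Conclusion

The accuracy of SLA follows from two operator norm estimates, $YY^\top\approx XX^\top$ and $Z\approx X^\top DY$, joined by a quadratic inequality. Avoiding singular vectors removes the threshold and the case distinctions of the original proof, and it saves a factor $k$. It also lets us absorb the bias caused by trimming at the cost of a constant.

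## A Proofs

We use two textbook facts. Weyl's inequality states that $|s_j(A)-s_j(F)|\le\|A-F\|_2$. Schur's bound states that if $A$ has non-negative entries, row sums at most $a$ and column sums at most $b$, then $\|A\|_2\le\sqrt{ab}$.

### A.1 Proof of Lemma 1

**Proposition 10 (Matrix Bernstein; [Tro12, Theorem 6.1], [GN10, Theorem 1])** *Let $S_1,\dots,S_r$ be centered symmetric $d\times d$ random matrices, either independent or drawn uniformly without replacement from a finite list. If $\|S_i\|_2\le R$ and $\|\sum_i\mathbb ES_i^2\|_2\le v$, then for $t\ge0$,*

$$
\mathbb P\Big\{\Big\|\sum_iS_i\Big\|_2>t\Big\}\le2d\exp\Big(-\min\Big\{\frac{t^2}{4v},\frac t{2R}\Big\}\Big).
$$

*In particular, if $d\le m$, then $\|\sum_iS_i\|_2\lesssim\sqrt{vL}+RL$ with probability at least $1-m^{-2}$.*

We have $\ell(GG^\top-XX^\top)=\sum_{j\in B}(M_jM_j^\top/m-XX^\top)$. Each summand is centered. It has norm at most $1$, being a difference of two positive semidefinite matrices of norm at most $1$. Proposition 10 with $R=1$ and $v=\ell$ gives

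$$
\|GG^\top-XX^\top\|_2\lesssim\sqrt{L/\ell}+L/\ell\lesssim\eta,
$$

since $L/\ell\le2\delta L^2\le2\eta^2$ by (2) and $\delta^2m\le1$. ∎

### A.2 Proof of Lemma 2

Condition on $B$. Then $\Phi=\sum_iH_i$ is a sum of independent matrices, where $H_i$ is the off-diagonal part of $(C^i)^\top C^i$.

Two given non-zero entries of $N^i$ both appear in $C^i$ exactly when both are sampled and at most eight other non-zero entries of that row are sampled. This has probability $\delta^2p_i$, where $p_i\ge1-\delta\ell\ge\frac12$ does not depend on the pair. Put $p_i=1$ if there is no such pair, and let $D_1=\mathrm{diag}(p_i)$. Then $\mathbb E\Phi$ is the off-diagonal part of $\delta^2N^\top D_1N$. The omitted diagonal has norm at most $\delta^2m\le1$.

The matrix $H_i$ is symmetric, with non-negative entries and row sums at most $9$. So $\|H_i-\mathbb EH_i\|_2\le18$. Each row sum of $H_i^2$ is at most $9$ times the corresponding row sum of $H_i$, whose mean is at most $\delta^2\ell$. Therefore

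$$
\|\mathbb E(H_i-\mathbb EH_i)^2\|_2\le\|\mathbb EH_i^2\|_2\le9\delta^2\ell .
$$

By Proposition 10 and (2), with probability at least $1-m^{-2}$,

$$
\|\Phi-\delta^2N^\top D_1N\|_2\lesssim\sqrt{\delta^2m\ell L}+L+1\lesssim\sqrt{\delta m}.
$$

It remains to divide by $\delta^2m\ell\ge\delta m/(2L)$. ∎

### A.3 Proof of Lemma 3

We may assume $k<\ell$. Condition on $\Psi$, and work in an orthonormal eigenbasis ordered by decreasing absolute eigenvalue. In this basis $\Omega$ is still standard Gaussian. Let $\Omega'$ be its first $k$ rows and $\Omega''$ the remaining rows.

Row $j$ of $(\Omega')^{-1}$ has norm $1/|g_j|$, where $g_j\sim\mathcal N(0,1)$ is the component of column $j$ of $\Omega'$ normal to its other columns. We have $\mathbb P\{\min_j|g_j|<\ell^{-3}\}\le k\ell^{-3}\le\ell^{-2}$. Markov's inequality gives $\mathbb P\{\|\Omega\|_F^2>\ell^4\}\le\ell^{-2}$. Outside these two events,

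$$
\|(\Omega')^{-1}\|_2\,\|\Omega''\|_2\le\sqrt k\,\ell^3\cdot\ell^2\le\ell^{11/2}.
$$

Let $x\perp Q$ be a unit vector and let $s=s_{k+1}(\Psi)$. Split $\Psi^qx=(z',z'')$ in the same way as $\Omega$, so that $\|z''\|\le s^q$. Since $x\perp\Psi^q\Omega$, we have $\Omega'^\top z'=-\Omega''^\top z''$, and hence $\|z'\|\le\ell^{11/2}s^q$. Jensen's inequality with weights $x_j^2$ now gives

$$
\|\Psi x\|^q\le\|\Psi^qx\|\le(1+\ell^{11/2})s^q\le\ell^6s^q .
$$

Finally, $\ell^{6/q}\le e^{6/5}<4$. ∎

### A.4 Proof of Theorem 4

The conclusions of Lemmas 1–3 hold together with probability at least $1-4\ell^{-2}$. Using Weyl's inequality twice, and $0\preceq G^\top D_1G\preceq G^\top G$,

$$
s_{k+1}(\Psi)\le s_{k+1}^2(G)+O(\eta)\le s_{k+1}^2(X)+O(\eta)\lesssim\varepsilon .
$$

Hence every unit vector $x\perp Q$ satisfies

$$
\tfrac12\|Gx\|^2\le x^\top G^\top D_1Gx\le\|\Psi x\|+O(\eta)\lesssim\varepsilon .
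$$

So $\|GG^\top-YY^\top\|_2=\|G(I-QQ^\top)\|_2^2\lesssim\varepsilon$. Adding the bound of Lemma 1 completes the proof. ∎

### A.5 Proof of Lemma 5

**Proposition 11 ([BvH16, Corollary 3.12 and Remark 3.13])** *Let $S$ be a symmetric $d\times d$ matrix whose entries on and above the diagonal are independent, centered, and at most $1$ in absolute value. Suppose $\sum_j\mathbb ES_{ij}^2\le\sigma^2$ for all $i$. Then $\mathbb P\{\|S\|_2\ge4\sigma+t\}\le de^{-ct^2}$ for all $t\ge0$, where $c>0$ is an absolute constant.*

Condition on $B$, and let $E=\tilde A-\delta M$. Apply Proposition 11 to $\left(\begin{smallmatrix}0&E\\E^\top&0\end{smallmatrix}\right)$ with $d=m+n$, $\sigma^2=\delta d$ and $t^2=3\log(d)/c$. As $\log(d)/d\le L/m\le\delta$, the first bound in (4) holds with probability at least $1-m^{-2}$.

By the exponential Markov inequality, a given column of $A_{(B_2)}$ has more than $10\delta m$ non-zero entries with probability at most $e^{(e-11)\delta m}\le m^{-3}$. So with probability at least $1-m^{-2}$, no column is trimmed. In that case $W=\bar AQ$, and $\|W\|_2\le\sqrt{20\delta m}$ by Schur's bound.

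A non-zero entry of $N$ appears in $\bar A$ exactly when it is sampled and at most one other non-zero entry of its row is sampled. As in A.2, it follows that $\mathbb E\bar A=\delta DN$ for a weight matrix $D$. When no column is trimmed, (3) gives

$$
\hat V-\delta^2M^\top DNQ=E^\top W+\delta F,\qquad\text{where }F=M^\top(\bar A-\mathbb E\bar A)Q. \tag{5}
$$

To bound $F$, condition also on $Q$, which is independent of $\bar A$. The rows of $\bar A$ are independent and have at most two non-zero entries each. Hence

$$
\mathbb E\|F\|_F^2=\sum_i\|M^i\|^2\,\mathbb E\|(\bar A^i-\mathbb E\bar A^i)Q\|^2
\le n\sum_i\mathbb E\|\bar A^iQ\|^2
\le2n\sum_{i,j}\mathbb E[\bar A_{ij}^2]\,\|Q^j\|^2\le2k\delta mn .
$$

By Markov's inequality, $\|F\|_2\le2\sqrt{mn}$ with probability at least $1-k\delta/2$.

When all three events hold, the right side of (5) has norm $O(\delta\sqrt{m(m+n)})$. Dividing by $\delta^2m\sqrt{n\ell}$ and using (2),

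$$
\|Z-X^\top DY\|_2\lesssim\sqrt{\frac{m+n}{\delta^2\ell mn}}\le\sqrt{\frac{2L}{\delta m}+\frac{2L}{\delta n}}\lesssim\varepsilon. \qquad∎
$$

### A.6 Proof of Theorem 6

Let $x\perp Z$ be a unit vector, and put $r=\|Xx\|^2$ and $y=DXx$. Then

$$
\|y\|^2\le r,\qquad \|X^\top y\|\ge x^\top X^\top DXx\ge\frac r2,\qquad \|Y^\top y\|=\|(X^\top DY-Z)^\top x\|\le\alpha .
$$

Therefore

$$
\frac{r^2}4\le\|X^\top y\|^2\le\|Y^\top y\|^2+\alpha\|y\|^2\le\alpha^2+\alpha r,
$$

which gives $r\le(2+2\sqrt2)\alpha\le5\alpha$. The vectors orthogonal to $Z$ form the range of $I-P$, so the claim follows. ∎

### A.7 Proof of Theorem 7

The conclusions of Theorem 4 and Lemma 5 hold together except with probability at most $k\delta/2+6\ell^{-2}$. This is at most $k\delta$, since $6\ell^{-2}\le24\delta^2L^2\le\delta/2$ by (2).

By (3), $M-\hat U\hat V^\top=M(I-P)-\delta^{-1}(\tilde A-\delta M)P$. Theorem 6 and (4) thus give

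$$
\frac{\|M-\hat U\hat V^\top\|_2^2}{mn}\lesssim\varepsilon+\frac1{\delta m}+\frac1{\delta n}\lesssim\varepsilon .
$$

In the last step, $1/(\delta m)\le\eta$, and $1/(\delta n)\le\sqrt{2L/(\delta n)}$ because $\delta n\ge\delta\ell\ge1/(2L)$. Since $M^{(k)}-\hat U\hat V^\top$ has rank at most $2k$,

$$
\|M^{(k)}-\hat U\hat V^\top\|_F^2\le2k\big(s_{k+1}(M)+\|M-\hat U\hat V^\top\|_2\big)^2\lesssim k\varepsilon mn. \qquad∎
$$

## B Clipping

### B.1 Proof of Corollary 8

Clipping does not increase Frobenius distances, and it fixes $M$. Hence

$$
\|[M^{(k)}]_0^1-\hat M^{(k)}\|_F\le\|M^{(k)}-\hat U\hat V^\top\|_F,\qquad \|M-\hat M^{(k)}\|_F\le\|M-\hat U\hat V^\top\|_F .
$$

Both claims now follow from Theorem 7 and the triangle inequality. ∎

### B.2 Proof of Proposition 9

Let $\theta=(\log n)^{-1/6}$ and $\phi_{ij}=2\pi(i-j)/n$. Define

$$
T_{ij}=\tfrac12+\tfrac12(1+\theta^2)\cos\phi_{ij},\qquad M=[T]_0^1,\qquad \Delta=T-M .
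$$

Then $|\Delta_{ij}|=\frac12\max\{0,(1+\theta^2)|\cos\phi_{ij}|-1\}\le\theta^2/2$. This vanishes unless $\sin^2\phi_{ij}\le2\theta^2$, and it is at least $\theta^2/4$ when $\phi_{ij}$ is within $\theta/2$ of $\pi\mathbb Z$. Each of these conditions holds for $\Theta(\theta n)$ entries in every row and column. Consequently,

$$
\|\Delta\|_2\lesssim\theta^3n,\qquad \|\Delta\|_F\gtrsim\theta^{5/2}n .
$$

The matrix $T$ has rank three, and its non-zero eigenvalues are at least $n/4$. Let $\Pi$ be the orthogonal projection onto its range. Being symmetric circulant matrices, $T$ and $\Delta$ have a common orthonormal eigenbasis. For large $n$ we have $\|\Delta\|_2<n/8$, so the three leading eigenvectors of $M=T-\Delta$ span the range of $T$. Thus

$$
M^{(3)}=T-\Delta\Pi,\qquad s_4(M)\le\|\Delta\|_2 .
$$

It follows that $\varepsilon\lesssim\theta^6+1/\log n\lesssim1/\log n$. On the other hand, $T$ is at distance $\|\Delta\|_F$ from $[0,1]^{n\times n}$. For large $n$, therefore,

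$$
\rho\ge\|\Delta\|_F-\|\Delta\Pi\|_F\ge\|\Delta\|_F-\sqrt3\,\|\Delta\|_2\gtrsim\theta^{5/2}n,
$$

which is the claimed bound $\rho^2/n^2\gtrsim(\log n)^{-5/6}$. ∎
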